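\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H^\alpha}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Two-Layer Fern Networks:\\ Sharp Rates of Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dekel, Keller and Bar-Hillel proved that two layers of one-bit ferns can approximate every continuous function on $[0,1]^d$. We determine how large such a network must be. For H\"older functions of any smoothness $\alpha>0$, we give necessary and sufficient conditions for accuracy $\eps$ in terms of the number of ferns in each layer, their numbers of bits, and the number of hidden channels. The conditions match up to constants depending only on $d$ and $\alpha$, once the numbers of channels and second-layer ferns exceed a power of $\log(1/\eps)$. For one-bit ferns with $\alpha\le1$ and $d\ge2$, they match for every architecture. In particular, $N$ ferns of $K<d/2$ bits, arranged in two layers, have optimal error of order $N^{-\min(\alpha,1)}+(N\log N)^{-\alpha/(d-K)}$. From $K=d/2$ on, two layers are as good as any number. We also treat the convolutional networks used in practice, which compare pairs of pixels, and characterize the continuous functions of a patch that they can approximate.
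\end{abstract}

\section{Introduction}

A fern turns $K$ comparisons into an address and returns the table row stored there. Dekel, Keller and Bar-Hillel \cite{DKB} stacked ensembles of ferns into Convolutional Table (CT) networks, in order to make inference cheap on ordinary processors. Their main theorem concerns a non-convolutional version of the model. It states that two-layer networks with $K=1$ approximate every continuous $f:[0,1]^d\to[0,1]$ uniformly. The proof spends one hidden channel and $2d+1$ ferns on each cell of a partition. For a Lipschitz target and accuracy $\eps$, this amounts to order $\eps^{-d}$ ferns and $\eps^{-2d}$ table entries. Since the model is meant to save resources, it is natural to ask what accuracy really costs.

We answer this question in the same model, which is recalled in Section~\ref{sec:model}. In Section~\ref{sec:cost} we reduce smooth functions to Boolean tables, and show how two fern layers can store such tables economically. Section~\ref{sec:main} proves our main result, Theorem~\ref{thm:main}. It says that the accuracy of a two-layer architecture is governed by two quantities: the number of comparisons in its first layer, and an explicit capacity. The constructions are in $L_\infty$, while the matching lower bounds hold even in $L_1$.

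For Lipschitz targets, $d\ge3$ and $K=1$, the optimal network has
\[
\Theta\Big(\frac{\eps^{-(d-1)}}{\log(1/\eps)}\Big)\ \text{ferns}\qquad\text{and}\qquad
\Theta\Big(\frac{\eps^{-d}}{\log(1/\eps)}\Big)\ \text{table entries},
\]
and neither count can be lowered. Each further bit per fern lowers the exponent in the first count by one, until it reaches $d/2$. No increase in depth goes below that value.

The paper thus makes two contributions. The first is a sharp quantitative form of the universality theorem, logarithmic factors included. The second is its counterpart for the actual CT transform (Theorem~\ref{thm:conv}). There we find that a network with two or more layers cannot tell linear ramps apart, and that this and invariance to brightness are the only obstructions.

\section{Related Work}

We know of no earlier rates for multilayer fern networks beyond the one implicit in \cite{DKB}. For the related deep forests, Arnould et al. \cite{ABS} analyzed the risk of a two-layer tree model, and Lyu et al. \cite{Lyu} proved depth separations for parity functions.

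A two-layer network of one-bit ferns is a Heaviside network with two hidden layers, the first of which is axis-parallel. Kong et al. \cite{Kong} studied Heaviside networks without this restriction. For plain networks of width $N$ they record the lower bound $N^{-1}$ and the upper bound $N^{-\min(\alpha,(d+1)/2)/d}$, the latter due to Yang and Zhou \cite{YZ}. Their faster rates use skip connections or linear neurons. Our one-bit rate improves on that upper bound for all $d\ge2$ and $\alpha>0$, despite the restriction. Our bound on the first layer is their argument of counting pieces along a line. One-bit networks are also Kolmogorov superpositions of step functions. K\r{u}rkov\'a \cite{Kurkova} used staircase-like superpositions to prove universality, and Ni et al. \cite{Ni} give lower bounds for spline superpositions. An exponent $\alpha/(d-1)$ is known for sums of ridge functions with arbitrary profiles \cite{Maiorov}, which is a different model.

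Several of our tools come from combinatorics. Nechiporuk \cite{Nech} and Lupanov \cite{Lup73} showed that a Boolean table of size $P$ needs order $\sqrt{P/\log P}$ threshold gates; this is the discrete analogue of the rate at which depth saturates. The device of listing all patterns on a short block is Lupanov's \cite{Lup56}. The closest precursor of our construction (A) is the decomposition of Boolean $n\times n$ matrices into $O(n/\log n)$ blocky matrices by Pudl\'ak and R\"odl \cite{PR}; see \cite{Spiky} for recent work. Lemma~\ref{lem:net} is not new. It is a form of the dyadic rectangle construction of Pach and Tardos \cite{PT} and of the description of binary nets in \cite{BF}. Its lift to four coordinates, used in construction (D), appears in \cite{PT,CKM}. Quantized Taylor expansions go back to \cite{KT}, and our lower bounds refine the usual counting arguments \cite{BH,AB,Yar}.

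\section{Fern Networks}\label{sec:model}

Let $Q(t)=\ind[t\ge0]$. As in \cite{DKB}, a bit-function of a vector $X$ has the form $Q(\pm(X[I]-t))$. A $K$-bit fern evaluates $K$ bit-functions and returns the corresponding row of a real table with $2^K$ rows. A layer adds up the rows returned by its ferns, and the coordinates of the sum are its channels. A network is a composition of layers with input $x\in[0,1]^d$ and a scalar output. We allow any real threshold, which is harmless because channels can be shifted and rescaled.

A two-layer architecture $\mathcal A=(M_1,K_1,D,M_2,K_2)$ has $M_i$ ferns of $K_i$ bits in layer $i$, and $D$ hidden channels. Put
\[
U=K_2M_2,\qquad \kappa=\min(K_1,d).
\]
The second layer reads at most $U$ channels, so we always assume $D\le U$. A fern may ignore bits and may have a zero table, so all five numbers are upper bounds.

Fix $d\ge1$ and $\alpha>0$, and put $r=\lceil\alpha\rceil-1$ and $\gamma=\min(\alpha,1)$. The H\"older ball $\HH$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,r$ are bounded by $1$, and whose derivatives of order $r$ are $(\alpha-r)$-H\"older with constant $1$ in the maximum norm. For $1\le p\le\infty$ let
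\[
E_p(\mathcal A)=\sup_{f\in\HH}\ \inf_{g}\|f-g\|_p ,
\]
where $g$ ranges over the networks with architecture $\mathcal A$. We write $\log$ for $\log_2$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $d$ and $\alpha$.

The \emph{capacity} of $\mathcal A$ at resolution $n$ is
\begin{equation}\label{eq:cap}
\Lambda(n)=DV\log(2U)+
\begin{cases}
U\log(2D), & K_2=1,\\
U\log(2U)+M_22^{K_2}, & K_2\ge2,
\end{cases}
\qquad V=\min\{M_1K_1^d,\ n^\kappa\}.
\end{equation}
Its summands will measure the information held in the first-layer tables, the second-layer thresholds and the second-layer tables, in this order.

\section{Complexity of Boolean tables}\label{sec:cost}

Fix an integer $J\ge1$ and put
\[
R=\lceil\max(1,\alpha)J\rceil,\qquad Z=J^{r+1}.
\]
Digits are binary digits, with terminating expansions except for $1=0.11\ldots$. The first $j$ digits of all coordinates form the index $z_j(x)\in\{0,\dots,2^j-1\}^d$ of a dyadic cube. A \emph{mask} is a product $\prod_i\chi_i(x_i)$, where $\chi_i$ is a $\{0,1\}$-valued function of the first $R$ digits of $x_i$. An \emph{atom of level $j$} is a mask multiplied by $F(z_j(x))$, where $F$ is any $\{0,1\}$-valued table.

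\subsection{From smooth functions to tables}

\begin{lemma}\label{lem:atoms}
Every $f\in\HH$ is within $C2^{-\alpha J}$, uniformly, of a linear combination of atoms that contains at most $C(k+1)^r$ atoms of level $J-k$, for $k=0,\dots,J$. In particular there are $O(Z)$ atoms. If $\alpha\le1$, all masks equal $1$.
\end{lemma}

\begin{proof}
On each cube of level $j$ use the variable $y=2^jx-z_j(x)\in[0,1]^d$, and let $T_j$ be the Taylor polynomial of $f$ of degree $r$ at $y=0$. Then $\|f-T_j\|_\infty\le C2^{-\alpha j}$. Set $g_{-1}=0$ and $g_j=g_{j-1}+\Delta_j$. Here $\Delta_j$ is obtained on each cube by writing $T_j-g_{j-1}$ as a polynomial in $y$ and rounding its coefficients to the nearest multiples of $2^{-\alpha j}$.

The difference $g_j-T_j$ consists of the last rounding error only, so $\|f-g_j\|_\infty\le C2^{-\alpha j}$. Hence $\|\Delta_j\|_\infty\le C2^{-\alpha j}$. By the equivalence of norms on polynomials of degree at most $r$,
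\[
\Delta_j=2^{-\alpha j}\sum_{|\nu|\le r}a_{j,\nu}(z_j)\,y^\nu
\]
with integers $|a_{j,\nu}|\le C$. Each $a_{j,\nu}$ is a linear combination of $O(1)$ Boolean tables. For $r=0$ this proves the lemma, with approximant $g_J=\sum_{j\le J}\Delta_j$.

For $r\ge1$ we have $\alpha>1$. In $\Delta_j$, with $k=J-j$, truncate each $y_i$ to $t=\min\{R-j,\lceil(\alpha+1)k\rceil\}$ digits. These are the digits $j+1,\dots,j+t$ of $x_i$. This changes $\Delta_j$ by at most $C2^{-\alpha j-t}$, and so changes $g_J$ by at most
\[
C\sum_{j=0}^J\big(2^{-R}2^{-(\alpha-1)j}+2^{-\alpha J}2^{-(J-j)}\big)\le C2^{-\alpha J}.
\]
A truncated monomial is a linear combination of at most $(t+1)^r\le C(k+1)^r$ products of digits, and every such product is a mask.
\end{proof}

\subsection{The first layer}

For $0\le j_0\le J$, let $S$ be the linear space spanned by the functions of the first $R$ digits of a single coordinate, together with all functions of the first $j_0$ digits of $x_1,\dots,x_\kappa$ jointly.

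\begin{lemma}\label{lem:first}
Suppose $K_1M_1\ge2d2^R$. One can choose $j_0$ with $2^{\kappa j_0}\ge c\min\{M_1K_1^d,2^{\kappa J}\}$, and choose the first-layer bit-functions, so that any $D$ members of $S$ are the hidden channels for suitable tables.
\end{lemma}

\begin{proof}
Each channel has its own column in every table. It can therefore be any sum of functions, each depending on the bits of one fern. The functions of the first $R$ digits of $x_i$ are spanned by the bits $Q(x_i-a2^{-R})$, $0\le a<2^R$. If $M_1=1$, put all these $d2^R$ bits in the single fern and take $j_0=J$.

If $M_1\ge2$, these bits fit into $\lceil M_1/2\rceil$ ferns. Put $\mu=\lfloor(M_1/2)^{1/\kappa}\rfloor$, $b=\lfloor K_1/\kappa\rfloor$ and $j_0=\min\{J,\lfloor\log(\mu b)\rfloor\}$. For each $i\le\kappa$, split the bits $Q(x_i-a2^{-j_0})$, $0\le a<2^{j_0}$, into at most $\mu$ groups of size at most $b$. Use one fern for each choice of one group per coordinate. This takes at most $\mu^\kappa\le\lfloor M_1/2\rfloor$ ferns. It makes all products $\prod_{i\le\kappa}Q(x_i-a_i2^{-j_0})$ available, and they span the required joint functions. Finally, $(\mu b)^\kappa\ge cM_1K_1^d$, since either $\kappa=d$ or $K_1<d$.
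\end{proof}

\subsection{The second layer}

For $h\ge1$, let $\Sigma_h$ be the set of pairs $(\sigma,\tau)$ of binary strings with $|\sigma|+|\tau|=h-1$. It has $h2^{h-1}$ elements. Identify $\{0,1\}^h$ with $\{0,\dots,2^h-1\}$. The strings that begin with $\sigma1$ then form an integer interval $I(\sigma)=[\sigma^-,\sigma^+)$. We include a proof of the following known fact \cite{PT,BF}.

\begin{lemma}\label{lem:net}
For every $F:\Sigma_h\to\{0,1\}$ there is a map $\pi:\{0,1\}^h\to\{0,1\}^h$ such that
\[
F(\sigma,\tau)=\sum_{a=0}^{2^h-1}\ind[a\in I(\sigma)]\ \ind[\pi(a)\in I(\tau)] .
\]
\end{lemma}

\begin{proof}
Define $b=\pi(a)$ recursively, with addition modulo $2$, by
\[
b_\ell=1+a_{h-\ell+1}+F(a_1\cdots a_{h-\ell},\ b_1\cdots b_{\ell-1}),\qquad \ell=1,\dots,h.
\]
For each $0\le\ell\le h$, the map $a\mapsto(a_1\cdots a_{h-\ell},b_1\cdots b_\ell)$ is a bijection. Indeed, each step adds to one bit a function of the other bits. Fix $(\sigma,\tau)$ with $|\tau|=\ell-1$. There is thus exactly one $a$ that begins with $\sigma1$ and for which $b$ begins with $\tau$. For this $a$ we have $b_\ell=F(\sigma,\tau)$, which is the claim.
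\end{proof}

A \emph{term} is a function $Q(Y-t)$ of a channel $Y\in S$. A \emph{double term} is a product of two terms. The second layer can output any linear combination of $U$ terms. If $K_2\ge2$, it can instead output any linear combination of $M_2\lfloor K_2/2\rfloor\ge U/3$ double terms. Put
\[
P_j=2^{jd},\qquad \rho_j=2^{jd-\kappa\min(j,j_0)},\qquad \phi(t)=t/\log(2t).
\]

\begin{lemma}\label{lem:tables}
An atom of level $j\le J$ can be computed exactly, from channels in $S$, with each of the following resources.
\begin{enumerate}
\item[(A)] $O(\phi(\rho_j))$ channels and as many terms.
\item[(B)] $\lceil\rho_j/s\rceil$ channels and $4^s\lceil\rho_j/s\rceil$ terms, for any power of two $s\ge1$.
\item[(C)] $2^s$ channels and $2P_j(1/s+2^{-j})$ terms, for any integer $s\ge1$.
\item[(D)] Four channels and $O(\phi(P_j))$ double terms.
\item[(E)] $\lceil4P_j/2^K\rceil$ ferns of $K\ge2$ bits, and one channel in addition to $dJ$ channels holding the digits of $z_J$.
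\end{enumerate}
\end{lemma}

\begin{proof}
Masks cost nothing. Let $\chi=\prod_i\chi_i$ be a mask and let $Y\in S$. For large $H$, the channel $Y'=Y-H\sum_i(1-\chi_i)\in S$ satisfies $Q(Y'-t)=\chi\,Q(Y-t)$ for all of the finitely many thresholds in use. This can be repeated for a product of masks. In (A)--(D) it therefore suffices to compute $F(z_j)$.

Write $z_j=(u,v)$, where $u$ consists of the first $\min(j,j_0)$ digits of $x_1,\dots,x_\kappa$. Every function of $u$ is in $S$, and $v$ takes $\rho_j$ values.

For an integer $q\ge1$, let $h(q)$ be the largest $h$ with $h2^{h-1}\le q$. Then $h(q)\ge\frac13\log(2q)$. With $h=h(q)$, a set of size $q$ splits into at most $4q/(h2^h)$ \emph{blocks}, each of which we label injectively by elements of $\Sigma_h$. Tables are extended by zero to unused labels.

\textbf{(A)} Some coordinate supplies at least a fraction $1/d$ of the digits of $v$. These digits take $q\ge\rho_j^{1/d}$ values, which we split into labelled blocks with $h=h(q)$. The label $(\sigma,\tau)$ is a function of that one coordinate. Fixing a block and the other digits of $v$ defines a mask, and these masks partition the cube into at most $4\rho_j/(h2^h)$ regions. On one region, apply Lemma~\ref{lem:net} separately for each value of $u$. This gives
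\[
F=\sum_{a=0}^{2^h-1}\ind[a\in I(\sigma)]\,\big(Q(\pi_u(a)-\tau^-)-Q(\pi_u(a)-\tau^+)\big).
\]
For fixed $a$, the first factor is a mask and both arguments of $Q$ are in $S$. A region thus costs $2^{h+1}$ channels and terms. The total is at most $8\rho_j/h=O(\phi(\rho_j))$.

\textbf{(B)} We may assume $s\le\rho_j$. Fix all but $\log s$ digits of $v$, which gives $\rho_j/s$ masks. The free digits form an integer $\iota\in\{0,\dots,s-1\}$, and $\iota\in S$. On one mask, encode the $s$ values of $F(u,\cdot)$ by an integer $0\le a(u)<2^s$. There, $F$ is a function of the channel $Y=s\,a(u)+\iota$. So it is a linear combination of the $s2^s\le4^s$ terms $Q(Y-t)$, $t=0,\dots,s2^s-1$.

\textbf{(C)} Split the $2^j$ values of the first coordinate of $z_j$ into $\lceil2^j/s\rceil$ groups of size at most $s$. Let $\iota\in\{0,\dots,s-1\}$ be the position within a group. A \emph{segment} is a group together with values of the other coordinates. Mixed-radix notation numbers the segments by an integer-valued function $w\in S$. For each $G\subseteq\{0,\dots,s-1\}$, use the channel $w$ masked by $\ind[\iota\in G]$. Segment $w_0$ contributes
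\[
\ind[\iota\in G]\,\big(Q(w-w_0)-Q(w-w_0-1)\big),
\]
where $G$ is the set of its positions at which $F=1$. There are at most $P_j(1/s+2^{-j})$ segments.

\textbf{(D)} Define segments and $w$ as in (C), using labelled blocks with $h=h(2^j)$ as the groups. Take the four channels $Y_1^\pm=2^hw+\sigma^\pm$ and $Y_2^\pm=2^hw+\tau^\pm$. Applying Lemma~\ref{lem:net} to each segment gives
\[
F=\sum_{w_0}\sum_{a=0}^{2^h-1}\ind[Y_1^-\le2^hw_0+a<Y_1^+]\ \ind[Y_2^-\le2^hw_0+\pi_{w_0}(a)<Y_2^+],
\]
because the summands with $w_0\ne w$ vanish. For an integer $t$,
\[
\ind[Y_i^-\le t<Y_i^+]=Q(Y_i^+-t-1)-Q(Y_i^--t-1).
\]
Each summand thus costs four double terms. The total is at most $16P_j/h=O(\phi(P_j))$.

\textbf{(E)} Set aside $\min(K-2,jd)$ digits of $z_j$, and let the others form the integer $w\in S$. For each value $w_0$, use a fern that reads $Q(w-w_0)$, $Q(w-w_0-1)$ and the digits set aside. It returns the value of $F$ when the first two bits are $(1,0)$, and zero otherwise. The mask of the atom is applied to the channel $w$ only.
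\end{proof}

\section{Capacity and expressiveness}\label{sec:main}

Section~\ref{sec:need} lists what accuracy requires of a network of any depth. Section~\ref{sec:two} proves the main theorem, and Section~\ref{sec:trade} derives explicit rates. Section~\ref{sec:conv} turns to convolutional networks.

\subsection{Accuracy requires capacity}\label{sec:need}

The \emph{pattern} of a function $g$ on a finite set is the restriction of $Q(g)$ to that set. A linear space of dimension at most $k$ has at most $\sum_{i\le k}\binom Ni$ patterns on $N$ points \cite[Ch.~3]{AB}. We use this with the bound
\begin{equation}\label{eq:sauer}
\ln\sum_{i\le k}\binom Ni\le\ln\big(\eta^{-k}(1+\eta)^N\big)\le k\ln(1/\eta)+\eta N,\qquad 0<\eta\le1 .
\end{equation}

\begin{lemma}\label{lem:need}
Let $\mathcal G$ be a family of fern networks with at most $B$ first-layer bit-functions, closed under changes of the first-layer thresholds. Suppose $\sup_{f\in\HH}\inf_{g\in\mathcal G}\|f-g\|_1\le\eps$, where $\eps$ is small enough in terms of $d$ and $\alpha$. Put $n=\eps^{-1/\alpha}$. Then:
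\begin{enumerate}
\item[(i)] $B\ge c\eps^{-1/\gamma}$.
\item[(ii)] Some $g\in\mathcal G$ takes at least $1/(16\eps)$ values.
\item[(iii)] For an integer $m$ with $cn\le m\le n$, the family has at least $e^{m^d/8}$ patterns on the grid $\{0,1/m,\dots,(m-1)/m\}^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Cut the first axis into $2B$ equal intervals. For any $g\in\mathcal G$, at least half of them contain no threshold in their interior, and on these $g$ does not depend on $x_1$. Take $f=x_1$ if $\alpha\ge1$, and $f=(2B)^{1-\alpha}\operatorname{dist}(x_1,\mathbb Z/(2B))$ if $\alpha<1$. Then $f\in\HH$, and on each interval its mean distance from any constant is at least $cB^{-\gamma}$. Hence $\eps\ge cB^{-\gamma}$.

(ii) If $g$ takes $q$ values, then $x_1$ is at distance at least $1/(4q)$ from all of them on a set of measure at least $1/2$. So $\|x_1-g\|_1\ge1/(8q)$. Choose $g$ with $\|x_1-g\|_1\le2\eps$.

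(iii) Fix a smooth $\psi$ with compact support in $(0,1)^d$ that equals $1$ on $[1/4,3/4]^d$. For a small constant $c_0$, all $m\ge1$ and all signs $\xi_z$, the function
\[
f_\xi(x)=c_0m^{-\alpha}\sum_{z\in\{0,\dots,m-1\}^d}\xi_z\,\psi(mx-z)
\]
is in $\HH$. Take $m=\lfloor c_1n\rfloor$, with $c_1\le1$ so small that $2^{d+1}\eps\le c_0m^{-\alpha}/4$. Choose $g$ with $\|f_\xi-g\|_1\le2\eps$. By averaging, there is $y\in[1/4,3/4]^d$ for which the mean of $|f_\xi-g|$ over the points $(z+y)/m$ is at most $2^{d+1}\eps$. So $2Q(g)-1$ differs from $\xi_z$ at no more than a quarter of these points. Shifting the first-layer thresholds gives a member of $\mathcal G$ with the same values at the points $z/m$.

Thus the Hamming balls of radius $m^d/4$ around the patterns cover $\{0,1\}^{m^d}$. By Hoeffding's inequality, each ball contains a fraction at most $e^{-m^d/8}$ of this set.
\end{proof}

\subsection{Capacity determines two-layer accuracy}\label{sec:two}

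\begin{theorem}\label{thm:main}
There are constants $c_*,C_*,\eps_0>0$, depending only on $d$ and $\alpha$, with the following properties. Let $\mathcal A$ be any two-layer architecture, let $0<\eps\le\eps_0$, and put $n=\eps^{-1/\alpha}$.
\begin{enumerate}
\item[(a)] If $E_1(\mathcal A)\le\eps$, then
\[
K_1M_1\ge c_*\eps^{-1/\gamma}\qquad\text{and}\qquad\Lambda(n)\ge c_*n^d .
\]
\item[(b)] If $\min(D,M_2)\ge C_*\log^{\lceil\alpha\rceil}(1/\eps)$, and
\[
K_1M_1\ge C_*\eps^{-1/\gamma}\qquad\text{and}\qquad\Lambda(n)\ge C_*n^d ,
\]
then $E_\infty(\mathcal A)\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Lower bound:} The first inequality is Lemma~\ref{lem:need}(i). Take the grid of Lemma~\ref{lem:need}(iii) and put $P=m^d\asymp n^d$. The second-layer bits cut the range of each channel into at most $U+1$ intervals, so the output takes at most $(U+1)^D$ values. By Lemma~\ref{lem:need}(ii),
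\begin{equation}\label{eq:values}
\log(2P)\le CD\log(2U).
\end{equation}
We count the patterns on the grid in three stages, with $\delta=1/48$.

First we confine the channels, as functions on the grid, to a space of dimension at most $2^dV$. Suppose $V=n^\kappa$. Each first-layer fern depends on at most $\kappa$ coordinates, so one fixed space of dimension at most $\binom d\kappa m^\kappa$ suffices. Suppose instead that $V=M_1K_1^d$. Fix the restrictions of the first-layer bits to the grid. There are at most $(2d(m+1))^{K_1M_1}$ choices, and by \eqref{eq:values} the logarithm of this number is $O(DV\log(2U))$. Each fern has at most $(K_1+1)^d$ nonempty cells, and the indicators of all these cells span a suitable space. In both cases the channels are now described by $k\le2^dDV$ linear parameters.

Next, choose the channel and the orientation of each second-layer bit, in at most $(2D)^U$ ways. The arguments of these bits at the grid points are $PU$ linear forms in $k+U$ parameters. By \eqref{eq:sauer} with $\eta=\delta/U$, the natural logarithm of the number of possible bit values is at most $(k+U)\ln(U/\delta)+\delta P$.

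Last, given these bits, the output is linear in the $M_22^{K_2}$ second-layer table entries. This stage contributes at most $M_22^{K_2}\ln(1/\delta)+\delta P$.

The three contributions add up to at least $P/8$. Therefore
\begin{equation}\label{eq:general}
P\le C\big((DV+U)\log(2U)+M_22^{K_2}\big).
\end{equation}
This proves (a) if $K_2\ge2$, and also if $K_2=1$ and $U\le DV$.

Now let $K_2=1$ and $U>DV$. Then \eqref{eq:general} and $D\le U$ give $\log(2DP)\le C\log(2U)$. Keep the first stage and count the rest differently. The weak orderings of the grid by the channels are determined by the pattern of the $DP^2$ forms $Y(x)-Y(x')$. By \eqref{eq:sauer} with $\eta=\delta/(DP)$, they contribute at most
\[
k\ln(DP/\delta)+\delta P\le CDV\log(2U)+\delta P .
\]
These orderings have at most $DP$ nonempty upper level sets in all. The output lies in the span of the constant function and the indicators of at most $U$ of these sets. The unordered choice of sets contributes at most $U\ln(D/\delta)+\delta P$, by \eqref{eq:sauer} with $\eta=\delta/D$. The patterns of the span contribute at most $(U+1)\ln(1/\delta)+\delta P$. Hence $P/8\le C\Lambda(n)+P/16$, which proves (a).

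\textbf{Upper bound:} Choose $J$ with $n\le2^J\le Cn$ such that the error in Lemma~\ref{lem:atoms} is at most $\eps$. Then $2^R\asymp\eps^{-1/\gamma}$ and $Z\asymp\log^{\lceil\alpha\rceil}(1/\eps)$. For large $C_*$, Lemma~\ref{lem:first} applies. Put $P=P_J\asymp n^d$ and $\rho=\rho_J\le Cn^d/V$.

We add up the costs in Lemma~\ref{lem:tables} over all atoms. We have $P_{J-k}=2^{-kd}P$ and $\rho_{J-k}\le\max(1,2^{-k}\rho)$. On powers of two $t\ge1$, the function $\phi$ is nondecreasing and satisfies
\[
\phi(\max(1,2^{-k}t))\le1+(k+1)2^{-k}\phi(t).
\]
Since $\sum_k(k+1)^{r+1}2^{-k}$ converges, the totals are as follows.
\begin{center}
\begin{tabular}{c|l|l}
\hline
Construction & Channels & Second layer\\ \hline
(A) & $O(\phi(\rho)+Z)$ & one term per channel\\
(B) & $O(\rho/s+Z)$ & $4^s$ terms per channel\\
(C), $s\le J$ & $O(2^s+Z)$ & $O(P/s)$ terms\\
(D) & $O(Z)$ & $O(\phi(P)+Z)$ double terms\\
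(E) & $O(Z)$ & $O(P2^{-K_2}+Z)$ ferns\\ \hline
\end{tabular}
\end{center}
In row (C) we use the parameter $\lceil s/(k+1)\rceil$ at level $J-k$. The levels with $k=0$, with $1\le k<s$ and with $k\ge s$ then need $O(2^s)$, $O(s^{r+1}2^{s/2})$ and $O(Z)$ channels, respectively. The number of terms is $O(P/s+ZP2^{-J})=O(P/s)$.

Write $a\ll b$ if $a/b$ can be made smaller than any given constant by increasing $C_*$. By hypothesis $Z\ll\min(D,M_2)$. For $t,x\ge1$,
\begin{equation}\label{eq:invert}
t\ll x\log(2x)\quad\text{implies}\quad\phi(t)\ll x,
\end{equation}
because $x\le H\phi(t)$ with $H\ge1$ gives $x\log(2x)\le H\log(2H)\,t$. One of the summands in \eqref{eq:cap} is at least $C_*n^d/3$, and we treat them in turn.

\emph{Case 1: $P\ll DV\log(2U)$.} Then $\rho\ll D\log(2U)$. If $U\le D^2$, \eqref{eq:invert} gives $\phi(\rho)\ll D$. So (A) uses at most $D$ channels and at most $D\le U$ terms. If $U>D^2$, let $s$ be the largest power of two with $4^s\le\sqrt U$. It exists because $D\ge4$, and it satisfies $s>\frac18\log U$. So (B) uses at most $D$ channels and at most $D\sqrt U\le U$ terms.

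\emph{Case 2: $K_2=1$ and $P\ll U\log(2D)$.} Since $D\le U$, \eqref{eq:invert} also gives $P/J\ll U$. Take $s=\min\{J,\lfloor\frac12\log D\rfloor\}$. Then $2^s+Z\ll D$ and $P/s\ll U$, so (C) fits.

\emph{Case 3: $K_2\ge2$ and $P\ll U\log(2U)$.} Then $\phi(P)+Z\ll U$, so (D) fits.

\emph{Case 4: $K_2\ge2$ and $P\ll M_22^{K_2}$.} Then $P2^{-K_2}+Z\ll M_2$, so (E) fits.

In every case $\mathcal A$ computes the approximant of Lemma~\ref{lem:atoms} exactly.
\end{proof}

Some condition like the first one in (b) is unavoidable. If $K_1=d$, $M_1$ is huge and $D=U$ is a large constant, then the other two conditions hold, but the output takes at most $2^U$ values.

The two cases in \eqref{eq:cap} behave differently. Take Lipschitz targets with $d\ge2$ and $K_1=1$, and let $M_1$ and $D$ be large constant multiples of $1/\eps$ and $\log(1/\eps)$. Then the second layer needs order $\eps^{-d}/\log\log(1/\eps)$ one-bit ferns, but only order $\eps^{-d}/\log(1/\eps)$ two-bit ferns.

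\subsection{Trade-offs: Ferns, channels, and depth}\label{sec:trade}

In the one-bit setting of \cite{DKB}, the extra condition can be removed for $\alpha\le1$. Let $\omega_f$ denote the modulus of continuity of $f$ in the maximum norm.

\begin{corollary}\label{cor:one}
Let $d\ge2$, $0<\alpha\le1$ and $K_1=K_2=1$. For all $M_1\ge1$, $1\le D\le M_2$ and $1\le p\le\infty$,
\[
E_p(\mathcal A)\asymp n_*^{-\alpha},\qquad
n_*=\min\Big\{M_1,\ \max\big\{(D\log(2D))^{1/(d-1)},\ (M_2\log(2D))^{1/d}\big\}\Big\}.
\]
Moreover, $\mathcal A$ approximates every continuous $f$ with uniform error at most $2\omega_f(C/n_*)$.
\end{corollary}

\begin{proof}
\textbf{Lower bound:} Let $E_1(\mathcal A)\le\eps$ and $n=\eps^{-1/\alpha}$. We show $n_*\ge cn$, and since $n_*\ge1$ we may assume $\eps\le\eps_0$. Theorem~\ref{thm:main}(a) gives $M_1\ge c_*n$ and
\[
Dn\log(2M_2)+M_2\log(2D)\ge c_*n^d .
\]
If the second summand is at least $c_*n^d/2$, we are done. Otherwise $M_2\le Cn^d$, so $D\ge cn^{d-1}/\log(2n)$. This gives $D\log(2D)\ge cn^{d-1}$.

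\textbf{Upper bound:} Put $n=n_*/H$ and $\eps=n^{-\alpha}$, for a large constant $H$. We may assume that $n$ is large, since the zero network has error at most $1$. Then $M_1\ge Hn$, $V=n$ and $\Lambda(n)\ge Hn^d$. If $D\ge C_*\log(1/\eps)$, Theorem~\ref{thm:main}(b) applies.

Otherwise $D\log(2D)<n^{d-1}$, and hence $M_2\log(2D)\ge Hn^d$. Choose $J$ and $P=P_J$ as in the proof of Theorem~\ref{thm:main}(b). All masks in Lemma~\ref{lem:atoms} equal $1$. Any real function of $z_j$ costs $P_j$ terms and one channel, which numbers the cubes. If $D$ is below a fixed constant, then $M_2\ge P$ for large $H$, and this suffices. For larger $D$, put $s=\lfloor\frac12\log D\rfloor\le J$. Use (C) for the $O(s)$ atoms of level above $J-s$. The other atoms add up to a single function of $z_{J-s}$. In total this takes $O(s2^s)\le D$ channels and $O(P/s+P2^{-sd})\le M_2$ terms.

\textbf{Continuous targets:} Let $\delta=C/n_*$ exceed the error just obtained for $\alpha=1$. Assume $f$ is not constant, and put $\lambda=\omega_f(\delta)/\delta$ and $\tilde f(x)=\min_y\{f(y)+\lambda|x-y|_\infty\}$. Since $\omega_f(t)\le(1+t/\delta)\omega_f(\delta)$, we have $0\le f-\tilde f\le\omega_f(\delta)$. Also $(\tilde f-\tilde f(0))/\lambda\in\mathcal H^1$. An affine change of the output tables therefore gives a network within $\lambda\delta=\omega_f(\delta)$ of $\tilde f$.
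\end{proof}

Next we count ferns only. Let $E_{L,K}(N)$ be the worst-case $L_p$ error on $\HH$ of the networks that have between $2$ and $L$ layers, at most $N$ ferns of $K$ bits in total, and any numbers of channels.

\begin{corollary}\label{cor:count}
For $N\ge2$, $L\ge2$ and $1\le p\le\infty$, with constants depending only on $d$, $\alpha$ and $K$,
\[
E_{L,K}(N)\asymp N^{-\gamma}+
\begin{cases}
(N\log N)^{-\alpha/(d-K)}, & L=2\text{ and }K<d/2,\\
(N^2\log N)^{-\alpha/d}, & \text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}
Let $L=2$. Every admissible network fits in the architecture $(N,K,KN,N,K)$. Conversely, $(N',K,N',N',1)$ is admissible for $N'=\lfloor N/2\rfloor$. Both have $\Lambda(n)\asymp N\min(N,n^\kappa)\log N$. Up to constants, the displayed conditions in Theorem~\ref{thm:main} become
\[
N\ge\eps^{-1/\gamma},\qquad N^2\log N\ge n^d,\qquad N\log N\ge n^{d-\kappa}.
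\]
For large $N$, the third implies the second if $K<d/2$, and the second implies the third if $K\ge d/2$. The extra condition in (b) holds at the resulting accuracy for large $N$. This proves the case $L=2$.

For $L\ge3$ we use the rectangle device of \cite{DKB}. A layer of $M$ ferns with $d$ bits is a composition of two one-bit layers with $dM$ and $2^dM$ ferns. The first counts, for each fern and each address, the bits that agree with the address. The second tests whether the count is $d$, and if so returns the table row. Hence three one-bit layers attain the rate of the architecture $(N',d,N',N',1)$.

For the lower bound at any depth, use Lemma~\ref{lem:need}(i) and (iii), with $P=m^d$. List the ferns layer by layer. Each of the at most $KN$ bits, and also the output pattern, is either a threshold of an input coordinate or a pattern of the span of the at most $2^KN$ cell indicators of earlier ferns. Given its predecessors, it has at most $2d(m+1)+(P+1)^{2^KN}$ possible restrictions to the grid. So $P\le CN^2\log(2P)$, and hence $n^d\le CN^2\log N$.
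\end{proof}

A third layer therefore improves the rate exactly when $K<d/2$ and $\alpha<d-K$, and further layers never do.

Theorem~\ref{thm:main} also bounds memory. A two-layer network has $W=M_12^{K_1}D+M_22^{K_2}$ table entries, and $\Lambda(n)\le CW\log(2W)$. So accuracy $\eps$ requires $W\ge cn^d/\log n$. For $\alpha\le1$ and $d\ge2$, Corollary~\ref{cor:one} allows one-bit ferns with $M_1\asymp n$ and $D=M_2\asymp n^{d-1}/\log n$. This single architecture has both the least order of memory and the least order of ferns among two-layer one-bit networks.

\subsection{CT networks are universal up to linear ramps}\label{sec:conv}

A CT layer \cite{DKB} applies the same ferns at every location $p\in\mathbb Z^2$. Its bit-functions have the form $Q(T(p+u)-T(p+v)-t)$, where $T$ is one channel of the layer's input. We take integer offsets, stride one and no image boundary, and we read the scalar output at the origin.

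Let $\mathcal X$ be the set of single-channel images $T:\mathbb Z^2\to\mathbb R$ in which horizontally or vertically adjacent pixels differ by at most $1$. It contains all images with values in $[0,1]$. Let $\Omega=\{0,\dots,l-1\}^2$ with $l\ge2$.

\begin{theorem}\label{thm:conv}
Let $f:\mathcal X\to\mathbb R$ be a continuous function of the patch $T|_\Omega$. The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is a uniform limit on $\mathcal X$ of CT networks with at least two layers.
\item[(ii)] $f$ is unchanged when a constant is added to $T$, and takes a single value on the affine images in $\mathcal X$.
\item[(iii)] $f$ is a uniform limit on $\mathcal X$ of two-layer CT networks with one-bit ferns.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Adding a constant to $T$ changes no bit. If $T$ is affine, the output of the first layer does not depend on the location, so the second layer sees only zero differences. Thus (i) implies (ii).

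Assume (ii), and subtract a constant so that $f=0$ on affine images. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors and put $\partial_iT(u)=T(u+\mathbf e_i)-T(u)$. Let $\lambda_i(T)$ be the maximum minus the minimum of $\partial_iT(u)$, over all $u$ with $u,u+\mathbf e_i\in\Omega$. If $\lambda_1=\lambda_2=0$, then $T$ agrees on $\Omega$ with an affine image in $\mathcal X$, so $f(T)=0$. Hence the functions $f_i=f\lambda_i/(\lambda_1+\lambda_2)$, set to zero where the denominator vanishes, are continuous and add up to $f$. It suffices to approximate each $f_i$. We work on the compact set of restrictions to $\{0,\dots,l\}^2$ of images in $\mathcal X$ with $T(0)=0$.

Consider the linear space of functions
\[
G(T)=Y(0)-Y(\mathbf e_i),\qquad Y(p)=\sum_{u,v\in\Omega}\varphi_{uv}\big(T(p+u)-T(p+v)\big),
\]
with continuous $\varphi_{uv}$. The span of the functions $\exp G$ is an algebra containing the constants. Its members are uniform limits of two-layer one-bit networks, as one sees by replacing the $\varphi_{uv}$ and $\exp$ by step functions. By the Stone--Weierstrass theorem, it remains to show that $f_i(T)=f_i(T')$ whenever $G(T)=G(T')$ for all $G$.

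This is clear if $\lambda_i(T)=\lambda_i(T')=0$. Otherwise we may assume that $\partial_iT$ is not constant on $\Omega$. Take $u,v\in\Omega$ with $\partial_iT(u)\ne\partial_iT(v)$. The numbers $a=T(u)-T(v)$ and $b=T(u+\mathbf e_i)-T(v+\mathbf e_i)$ are then distinct. Let $a',b'$ be the corresponding numbers for $T'$. We have $\varphi(a)-\varphi(b)=\varphi(a')-\varphi(b')$ for every continuous $\varphi$, which forces $a=a'$. So $T-T'$ has the same value at $u$ and $v$. These pairs $\{u,v\}$ form a complete multipartite graph on $\Omega$ with at least two parts, and such a graph is connected. Thus $T-T'$ is constant on $\Omega$, and $f_i(T)=f_i(T')$.
\end{proof}

\section{Summary and future work}

We replaced the qualitative universality of two-layer fern networks by matching upper and lower bounds on their size. The bounds show how ferns, bits and channels trade against each other, and when a third layer helps. We also identified the continuous patch functions that convolutional networks of this kind can approximate.

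Outside the range of Corollary~\ref{cor:one}, the exact error remains open when $D$ or $M_2$ is below the polylogarithmic threshold of Theorem~\ref{thm:main}(b). Rates for Theorem~\ref{thm:conv} are open as well. Our results concern the existence of good tables, and it is a separate question whether training finds them.

\end{document}
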